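# Exact conditions for boundedness of the modified Mann algorithm on inconsistent split problems in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified Mann algorithm for the general split common fixed point problem without assuming that a solution exists. The operators act on finite-dimensional spaces, the data may carry bounded errors, and the weights vary arbitrarily within a fixed fraction of the usual step size limit. For strictly pseudocontractive operators, we prove that the iterates are bounded for all such weights and errors if and only if every averaged fixed point equation of the problem is solvable. We also characterize the strictly pseudocontractive operators for which this holds whatever the linear maps are. This extends Meshulam's boundedness theorem to projections onto sets defined by convex polynomial inequalities and to piecewise affine averaged operators with fixed points. For demicontractive operators with coercive residual, we determine exactly which fixed point sets guarantee boundedness.

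**Keywords:** general split common fixed point problem, inconsistent problem, demicontractive operator, Mann algorithm, Meshulam's theorem

**2020 MSC:** 47J25, 47H10, 65K10, 52A20.

## 1. Introduction

The split feasibility problem of Censor and Elfving [10] asks for a point $x\in C$ with $Ax\in Q$. Here $C$ and $Q$ are closed convex subsets of real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, and $A$ is a bounded linear operator. The standard method is Byrne's CQ algorithm [9]. Censor and Segal [11] replaced the two sets by fixed point sets, and Moudafi [17] treated demicontractive operators. Kangtunyakarn [14] added a second linear operator $B$. Combining these models, Charoensawan and Suparatulatorn [12] considered the solution set
$$\Omega=\{x\in Fix(U): Ax,Bx\in Fix(T)\}$$
and the following method.

**Algorithm 1.1.** Given $x_0$, $\tau>0$ and $\alpha_n\in[a,b]\subset(0,\infty)$, put
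$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big[Ux_n-\tau\big(A^*(I-T)Ax_n+B^*(I-T)Bx_n\big)\big].$$

Their weak convergence theorem rests on Fejér monotonicity with respect to $\Omega$, so it needs $\Omega\ne\emptyset$. Measured data easily violate this assumption. For instance, if $Fix(T)=\{y\}$, a solution must satisfy $Ax=Bx=y$ exactly. Without a solution, even boundedness of the iterates is in doubt. We ask when it holds for the more general recursion
$$x_{n+1}=x_n-\sum_{i=1}^m\alpha_{i,n}A_i^*(I-T_i)(A_ix_n+e_{i,n}),\tag{1}$$
in which the weights $\alpha_{i,n}$ and the errors $e_{i,n}$ may change at every step.

Recursion (1) includes products of relaxed projections taken in any order, for which the question has a long history. Block and Levin [6] proved boundedness for the related perceptron iteration. Aharoni, Duchet and Wajnryb [1] proved it for projections onto finitely many hyperplanes, and Meshulam [15] for affine subspaces of Euclidean space. Bauschke and Tung [4] extended Meshulam's theorem to polyhedra, also in Hilbert space. Reem and Censor [18] study perturbations and string averaging for such products. For the cyclic order, limit cycles are known to exist when one set is bounded or all are polyhedral; see [2].

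We obtain three necessary and sufficient conditions. In each, the $T_i$ act on finite-dimensional spaces and the weights obey the bound (7) below.

1. **A given problem** (Theorem 3.3). For strictly pseudocontractive $T_i$, all runs of (1) with bounded errors are bounded exactly when every averaged equation is solvable. Thus solvability on average protects against the worst order of operators and the worst errors.
2. **A given operator** (Theorem 3.4). The strictly pseudocontractive operators that can be combined safely through arbitrary linear maps are exactly the *flat-solvable* ones. For projections, this identifies the largest class of convex sets containing the affine subspaces for which (1) is always bounded.
3. **A given fixed point set** (Theorem 3.7). For demicontractive operators with coercive residual, the safe fixed point sets are exactly the *round* ones. A solid paraboloid is safe and a quadrant is not.

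Section 2 contains the definitions and two elementary lemmas. The theorems are proved in Section 3, and Section 4 gives examples that separate the conditions.

## 2. Preliminaries

A Euclidean space is a finite-dimensional real Hilbert space. We write $d(x,K)$ for the distance to a set $K$ and $P_Q$ for the projection onto a nonempty closed convex set $Q$. A vector $u$ is a *recession direction* of $Q$ if $Q+tu\subset Q$ for all $t\ge0$.

**Definition 2.1.** Let $k<1$, $\beta=(1-k)/2$ and $F=I-T$. The operator $T$ is *$k$-strictly pseudocontractive*, and $F$ is *$\beta$-cocoercive*, if
$$\langle Fy-Fz,y-z\rangle\ge\beta\|Fy-Fz\|^2\tag{2}$$
for all $y,z$. It is *$k$-demicontractive* if $Fix(T)\neq\emptyset$ and (2) holds for all $y$ and all $z\in Fix(T)$.

We allow $k<0$. Nonexpansive operators have $k=0$ and projections have $k=-1$. The fixed point set of a demicontractive operator is closed and convex. We call $u$ a *recession vector* of $F$ if $\langle Fy,u\rangle\le0$ for all $y$.

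**Definition 2.2.** A strictly pseudocontractive operator $T$ on a Euclidean space is *flat-solvable* if, for every linear subspace $V$ and every $\eta>0$, there is $r$ such that the problem
$$y\in w+V,\qquad (I-T)y\perp V\tag{3}$$
has a solution with $\|y\|\le r$ whenever $\|w\|\le\eta$. We use the same word for $F=I-T$.

**Definition 2.3.** A nonempty closed convex set $Q$ is *round* if each of its recession directions $u$ satisfies one of the following:

- $-u$ is also a recession direction;
- $u$ is *absorbing*, that is, every half-line $y+\mathbb R_+u$ meets $Q$.

A demicontractive operator $T$ has *coercive residual* if $d(y_n,Fix(T))\to\infty$ implies $\|y_n-Ty_n\|\to\infty$.

Roundness is the version for cylinders of the continuous convex sets of Gale and Klee [13]. Compact convex sets, affine subspaces and half-spaces are round.

**Lemma 2.4.** *Let $F$ be cocoercive.*

*(i) If $V$ is a subspace, $y-z\in V$ and $Fy,Fz\perp V$, then $Fy=Fz$.*

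*(ii) If $u$ is a recession vector and $\langle Fy,u\rangle=0$, then $F(y+tu)=Fy$ for all $t\geq0$.*

*Proof.* In each case the left side of (2) is nonpositive at the two points concerned. □

**Lemma 2.5.** *Let $\mathcal S$ be a family of nonexpansive maps of a Euclidean space.*

*(i) Suppose that, for some $x_0$, every sequence $x_{n+1}=S_nx_n$ with $S_n\in\mathcal S$ is bounded. Then some nonempty compact set is invariant under $\mathcal S$.*

*(ii) If $K$ is nonempty, compact and invariant, then $d(Sx,K)\le d(x,K)$ for all $x$ and $S\in\mathcal S$. Every averaged $S\in\mathcal S$ has a fixed point in $K$.*

*Proof.* (i) Let $O$ be the set of points reachable from $x_0$. If $O$ were unbounded, nonexpansiveness would let us reach arbitrarily distant points from every point. Concatenating such finite sequences would give an unbounded sequence. Hence $\overline O$ is compact, and it is invariant.

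(ii) The inequality follows from nonexpansiveness. A nonexpansive map with a bounded orbit has a fixed point [8]. If it is averaged, its iterates converge to one [3, Chapter 5]. Start them in $K$. □

## 3. Main Results

Our standing assumptions are the following.

- $\mathcal H$ is a real Hilbert space and $E_1,\dots,E_m$ are Euclidean spaces.
- $A_i:\mathcal H\to E_i$ are nonzero bounded linear operators.
- $T_i:E_i\to E_i$ is $k_i$-strictly pseudocontractive, except in Theorem 3.7. We put $F_i=I-T_i$ and $\beta_i=(1-k_i)/2$.
- $\theta\in(0,1)$ is fixed.

Recursion (1) involves only the component of $x_n$ in the finite-dimensional space $E=\sum_i\operatorname{ran}A_i^*$. We therefore work in $E$.

For the inductions, call a *system* on a Euclidean space $E$ any finite family $(A_i,F_i,\gamma_i)$ in which $A_i:E\to E_i$ is linear (possibly zero), $F_i$ is $\beta_i$-cocoercive, $\gamma_i>0$ and $\gamma_i\|A_i\|^2<2\beta_i$. Put
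$$G_i(x,e)=A_i^*F_i(A_ix+e),\qquad S_{i,e}x=x-\gamma_iG_i(x,e).$$
An *$\eta$-step* is a convex combination $\lambda_0I+\sum_i\lambda_iS_{i,e_i}$ with all $\|e_i\|\le\eta$. By (2), every such map is averaged. The system is *confined* if, for every $\eta\geq 0$, some nonempty compact set is invariant under all $\eta$-steps.

For a unit vector $v\in E$, let
$$J(v)=\{i: A_iv\text{ is a recession vector of }F_i\}.$$
The key lemma allows us to examine one direction at a time.

**Lemma 3.1.** *If the subsystem indexed by $J(v)$ is confined for every unit vector $v$, then the whole system is confined.*

*Proof.* Fix $\eta$. In Steps 1–3 also fix $v$, and write $c(x)=\langle x,v\rangle/\|x\|$.

*Step 1: an invariant set that can be translated.* Take a nonempty compact invariant set for the subsystem $J(v)$. Let $K$ be the subset on which $\langle\cdot,v\rangle$ is largest. For $i\in J(v)$ we have $\langle S_{i,e}x-x,v\rangle\ge0$, and equality must hold for $x\in K$ and $\|e\|\le\eta$. Thus $K$ is invariant for the subsystem. By Lemma 2.4(ii), so is $K+tv$ for every $t\ge0$. Put $\rho=\max_{p\in K}\|p\|$.

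*Step 2: the other operators.* For $i\notin J(v)$, choose $z_i$ with $\langle F_iz_i,A_iv\rangle>0$. There are $\delta\in(0,1)$ and $\kappa>0$ such that $\langle F_iz_i,A_ix\rangle\ge\kappa\|x\|$ for all these $i$ whenever $c(x)\ge1-\delta$. Fix $t\ge(4\rho+4)/\delta$.

Let $i\notin J(v)$, $c(x)\ge1-\delta$, $\|e\|\le\eta$ and $f=F_i(A_ix+e)$. Applying (2) to $A_ix+e$ and $z_i$ gives
$$\langle f,A_ix\rangle\ge\kappa\|x\|+\beta_i\|f\|^2-C(1+\|f\|).$$
Hence, for $p\in K+tv$,
$$\|S_{i,e}x-p\|^2-\|x-p\|^2\le-2\gamma_i\kappa\|x\|-\gamma_i(2\beta_i-\gamma_i\|A_i\|^2)\|f\|^2+C'(1+\|f\|).$$
The constants $C,C'$ do not depend on $x,e,p$. The terms containing $f$ are together bounded above, so the right side is negative when $\|x\|$ is large.

Put $\varphi(x)=d(x,K+tv)$. Given an $\eta$-step $S$, let $S'$ be obtained from it by replacing $S_{i,e_i}$ by $I$ for $i\notin J(v)$. Let $p$ be a point of $K+tv$ nearest to $x$. Then $S'p\in K+tv$. For large $x$ with $c(x)\ge1-\delta$, comparison term by term gives $\|Sx-S'p\|\le\|x-p\|$. So there is $r_v>0$ such that
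$$\varphi(Sx)\le\varphi(x)\qquad\text{if }\|x\|\ge r_v\text{ and }c(x)\ge1-\delta.\tag{4}$$
Since $\|x-tv\|-\|x\|+tc(x)\to0$ as $\|x\|\to\infty$, we may enlarge $r_v$ so that
$$\big|\varphi(x)-\|x\|+tc(x)\big|\le\rho+1\qquad\text{if }\|x\|\ge r_v.\tag{5}$$

*Step 3: outward excursions have bounded height.* Let $\{x_n\}$ be generated by $\eta$-steps. Suppose that $\|x_j\|\ge r_v$, that $c(x_j)>1-\delta/2$, and that $\|x_n\|>\|x_j\|$ for $j<n\le l$. We claim that $\varphi(x_n)\le\varphi(x_j)$ and $c(x_n)\ge1-\delta$ for $j\le n\le l$.

If this holds at $n-1$, then (4) gives the first inequality at $n$. By (5),
$$0<\|x_n\|-\|x_j\|\le t\big(c(x_n)-c(x_j)\big)+2\rho+2.$$
Thus $c(x_n)\ge c(x_j)-\delta/2\ge1-\delta$, which proves the claim. The same display gives
$$\|x_l\|\le\|x_j\|+D_v,\qquad D_v=t+2\rho+2.$$

*Step 4: compactness.* Finitely many of the open caps $\{u:\langle u,v\rangle>1-\delta(v)/2\}$ cover the unit sphere. Let $r$ and $D$ be the largest of the corresponding $r_v$ and $D_v$. Choose $R\ge\|x_0\|$ so that all $\eta$-steps map the ball of radius $r$ into the ball of radius $R$.

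Suppose $\|x_l\|>R$, and let $j<l$ be the last index with $\|x_j\|\le R$. Then $\|x_j\|>r$, and Step 3 applies for some $v$. Hence $\|x_l\|\le R+D$. Lemma 2.5(i) finishes the proof. □

Say that a subspace $V\subset E$ *reduces* a system if, for every $R$, there is $c_R\in V$ with
$$G_i(c_R,y)\perp V\qquad\text{for all }i\text{ and all }\|y\|\le R.\tag{6}$$
In that case put $F_i^V(y)=F_i(A_ic+y)$, where $c\in V$ is any point with $G_i(c,y)\perp V$. Lemma 2.4(i), applied to $A_iV$, shows that the choice of $c$ is irrelevant. One $c_R$ serves any two given values of $y$, so $F_i^V$ is $\beta_i$-cocoercive. The *reduced system* is $(A_i|_{V^\perp},F_i^V,\gamma_i)$ on $V^\perp$.

**Lemma 3.2.** *If the reduced system is confined, so is the original system.*

*Proof.* Let $K\subset V^\perp$ be nonempty, compact and invariant under the reduced $\eta$-steps. Take $R\ge\eta+\|A_iw\|$ for all $i$ and $w\in K$. On $c_R+K$ the original steps are translates of the reduced steps, so this set is invariant. □

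We can now treat the iteration.

**Algorithm 3.1.** Choose $x_0\in\mathcal H$ and apply (1), where $\sup_{i,n}\|e_{i,n}\|<\infty$ and
$$\alpha_{i,n}\ge0,\qquad\sum_{i=1}^m\frac{\alpha_{i,n}\|A_i\|^2}{1-k_i}\le\theta.\tag{7}$$

Its updates are exactly the steps of the system with $\gamma_i=\theta(1-k_i)/\|A_i\|^2$. Algorithm 1.1 corresponds to the pairs $(I,U)$, $(A,T)$, $(B,T)$ with zero errors. If $k_1,k_2$ are the constants of $U,T$, the conditions used in [12] are
$$b<\frac{1-k_1}{2},\qquad\tau<\frac{1-k_2}{4b\max\{\|A\|^2,\|B\|^2\}}.\tag{8}$$
They imply (7) for some $\theta<1$.

**Theorem 3.3.** *Under the standing assumptions, the following are equivalent.*

*(i) Every sequence generated by Algorithm 3.1 is bounded.*

*(ii) For every $\eta\geq0$ there is a nonempty compact set $K$ such that every such sequence with errors of norm at most $\eta$ satisfies $d(x_{n+1},K)\le d(x_n,K)$ for all $n$.*

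*(iii) For all finite, nonnegative, compactly supported Borel measures $\mu_i$ on $E_i$, possibly zero, the following averaged equation has a solution:*
$$\sum_{i=1}^m\int A_i^*(I-T_i)(A_ix+e)\,d\mu_i(e)=0.\tag{9}$$

*Proof.* By Lemma 2.5, both (i) and (ii) say that the system is confined.

Suppose it is confined. Let $\bar Gx$ be the left side of (9), and let $K$ be a compact invariant set for an $\eta$ that bounds the supports. Since $\bar G$ is monotone and Lipschitz, for each $\varepsilon>0$ there is $z$ with $\bar Gz=-\varepsilon z$. Let $p$ be a point of $K$ nearest to $z$. For $\|e\|\le\eta$ and $0\le s\le\gamma_i$, we have $p-sG_i(p,e)\in K$. Hence $\langle G_i(p,e),z-p\rangle\ge0$, and
$$-\varepsilon\langle z,z-p\rangle=\langle\bar Gz,z-p\rangle\ge\langle\bar Gp,z-p\rangle\ge0.$$
Thus $\|z\|\le\|p\|$. Any cluster point of $z$ as $\varepsilon\to0$ solves (9).

Conversely, we prove by induction on $\dim E$ that every system satisfying (iii) is confined. Dimension zero is trivial. Property (iii) passes to subsystems. By Lemma 3.1, we may therefore assume that $J(v)$ contains every index for some unit vector $v$.

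Let $\mathcal K$ be the set of finite nonnegative combinations of the vectors $G_i(0,y)$, over all $i$ and $y\in E_i$. Put
$$W=\mathcal K\cap(-\mathcal K),\qquad V=W^\perp.$$
This splitting is in the spirit of facial reduction [7]. Since $\langle\cdot,v\rangle\le0$ on $\mathcal K$, we have $v\in V$, and so $\dim W<\dim E$. We will show that $V$ reduces the system and that the reduced system satisfies (iii).

*Step 1: if $x$ solves (9), then*
$$G_i(x,e)\in W\qquad\text{for all }e\in\operatorname{supp}\mu_i.\tag{10}$$
Let $Z\subset\mathcal K$ be the set of these vectors, which we may assume nonempty. By (9) and continuity, a linear functional that is nonnegative on $Z$ vanishes on $Z$. By separation, $0$ lies in the relative interior of $\operatorname{conv}Z$. Each $z\in Z$ therefore has a negative multiple in $\mathcal K$, which proves (10).

*Step 2: for every $R$ there is $C(R)$ with*
$$\langle G_i(x,e),x\rangle\ge-C(R)\qquad\text{for all }i,\ x\in E,\ \|e\|\le R.\tag{11}$$
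Applying (iii) to a single point mass gives $z_i$ with $A_i^*F_iz_i=0$. Put $h=F_i(A_ix+e)-F_iz_i$. Then (2) gives
$$\langle G_i(x,e),x\rangle=\langle h,A_ix\rangle\ge\beta_i\|h\|^2-\|h\|\,\|e-z_i\|\ge-\frac{\|e-z_i\|^2}{4\beta_i}.$$

*Step 3: $V$ reduces the system.* Write each vector of a basis of $W$, and its negative, as a combination of generators of $\mathcal K$ with positive coefficients. Adding these representations yields vectors $g_j=G_{i_j}(0,e_j)$ and numbers $\lambda_j>0$ with $\sum_j\lambda_jg_j=0$. The $g_j$ therefore lie in $W$, and they generate $W$ as a cone. If $W\neq\{0\}$, there is $\kappa>0$ with
$$\min_j\langle g_j,w\rangle\le-2\kappa\|w\|\qquad(w\in W).\tag{12}$$
If $W=\{0\}$, take the empty list.

Fix $R>0$, and let $\nu_i$ be the uniform probability measure on the ball of radius $R$ in $E_i$. For $\varepsilon>0$, let $x$ solve (9) with
$$\mu_i=\varepsilon\nu_i+\sum_{j:\,i_j=i}\lambda_j\delta_{e_j}.$$
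Take the inner product of (9) with $x$. By (2), (11) and $\sum_j\lambda_jg_j=0$,
$$\sum_j\lambda_j\beta_{i_j}\|F_{i_j}(A_{i_j}x+e_j)-F_{i_j}e_j\|^2\le\sum_j\lambda_j\langle G_{i_j}(x,e_j)-g_j,x\rangle\le\varepsilon mC(R).$$

We claim that, for small $\varepsilon$, the vector $w=P_Wx$ is bounded by a constant $C_1$ independent of $R$. This is trivial if $W=\{0\}$. Otherwise choose $\varepsilon$ so small that $\|G_{i_j}(x,e_j)-g_j\|\le\kappa$ for all $j$. Put $C_0=C(\max_j\|e_j\|)$. By (10)–(12), some $j$ satisfies
$$-C_0\le\langle G_{i_j}(x,e_j),x\rangle=\langle G_{i_j}(x,e_j),w\rangle\le-\kappa\|w\|.$$
So we may take $C_1=C_0/\kappa$.

Now $c=x-w\in V$. By (10),
$$G_i(c,y)=G_i(x,y-A_iw)\in W\qquad\text{for }\|y\|\le R-C_1\|A_i\|.$$
Since $R$ is arbitrary, (6) follows.

*Step 4: the reduced system satisfies (iii).* Given measures $\mu_i$, write a solution of (9) as $x=c+w$ with $c\in V$ and $w\in W$. By (10) and the definition of $F_i^V$,
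$$F_i(A_ix+e)=F_i^V(A_iw+e)\qquad(e\in\operatorname{supp}\mu_i).$$
Thus $w$ solves the reduced equation. The induction hypothesis and Lemma 3.2 complete the proof. □

The next theorem gives a condition that can be checked for each operator separately. Part (iii) shows that it is necessary already for the problem of [12], with variable weights and no errors.

**Theorem 3.4.** *(i) If every $T_i$ is flat-solvable, then the statements of Theorem 3.3 hold for every choice of $A_1,\dots,A_m$.*

*Conversely, let $U$ be a $k$-strictly pseudocontractive operator on a Euclidean space that is not flat-solvable.*

*(ii) There is a linear isometric embedding $A$ such that, for every $\gamma\in(0,1-k)$ and every $x_0$, some bounded error sequence makes $x_{n+1}=x_n-\gamma A^*(I-U)(Ax_n+e_n)$ unbounded.*

*(iii) There are a linear operator $A$ and a constant operator $T$ with the following property. From every $x_0$, Algorithm 3.1 for the pairs $(I,U)$, $(A,T)$, $(-A,T)$ has an unbounded run with zero errors.*

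*Proof.* (i) Say that a cocoercive operator $F$ *settles* along a recession vector $u$ if, for every $R$, there is $t\ge0$ with $\langle F(y+tu),u\rangle=0$ for all $\|y\|\le R$. By Lemma 2.4(ii), $F(y+tu)$ is then constant for large $t$. Denote this value by $F^u(y)$. Call a class of cocoercive operators *hereditary* if each member $F$ settles along each of its recession vectors $u$, and $F^u$ again belongs to the class.

Every system whose operators belong to a hereditary class is confined. Indeed, $V=\mathbb Rv$ reduces the subsystem $J(v)$, and the reduced operators are $F_i^{A_iv}$. Induction on $\dim E$ and Lemmas 3.2 and 3.1 give the assertion.

It remains to show that the flat-solvable operators form a hereditary class. Let $u\ne0$ be a recession vector of such an $F$. Problem (3) for $\mathbb Ru$ and Lemma 2.4(ii) show that $F$ settles along $u$. Given a subspace $V$, solve (3) for $V+\mathbb Ru$. For $w$ in a bounded set, the solution can be written as $y=w+p+su$ with $p\in V$ bounded. Since $Fy\perp u$ and $F^u$ is invariant under translations along $u$,
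$$F^u(w+p)=F^u(y)=Fy\perp V.$$
So $F^u$ is flat-solvable.

For the converses, put $F=I-U$ and take $V$ and $\eta$ for which Definition 2.2 fails.

(ii) Let $A$ be the inclusion of $V$. Suppose all runs from $x_0$ with errors of norm at most $\eta$ are bounded. By Lemma 2.5, the maps $x\mapsto x-\gamma P_VF(x+w)$ on $V$, for $\|w\|\le\eta$, have fixed points in a common compact set. The points $x+w$ are then uniformly bounded solutions of (3), a contradiction.

(iii) If $V$ is the whole space, then $U$ has no fixed point, and repeating a step with $U$ alone gives an unbounded run. Otherwise let $q=\dim V^\perp$. Take a symmetric operator $D$ on $V^\perp$ with distinct positive eigenvalues, and a vector $y\in V^\perp$ whose coordinates in an eigenbasis are all nonzero. Put
$$A=DP_{V^\perp},\qquad T\equiv y,\qquad\gamma=\theta/\|D\|^2,\qquad\Lambda=I-\gamma D^2.$$
For $|s|\le1$, the weights $0$, $\gamma(1+s)/2$, $\gamma(1-s)/2$ satisfy (7). The resulting step fixes $P_Vx$ and acts on $V^\perp$ by
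$$w\mapsto\Lambda w+s\gamma Dy.$$
By the Vandermonde determinant, the vectors $\Lambda^jDy$, $0\le j<q$, form a basis. After scaling $y$, every $w\in V^\perp$ with $\|w\|\le\eta$ equals $\gamma\sum_{j<q}s_j\Lambda^jDy$ with $|s_j|\le1$. Apply $n$ steps with $s=0$, followed by steps with $s=s_{q-1},\dots,s_0$. Since $\|\Lambda\|<1$, these products converge pointwise to $P_{w+V}$.

Suppose all runs from $x_0$ are bounded. The compact set $K$ of Lemma 2.5(i) is then invariant under all these $P_{w+V}$. It is therefore invariant under the averaged maps $P_{w+V}(I-\theta(1-k)F)$. Each has a fixed point in $K$, and this point solves (3). This is again a contradiction. □

**Corollary 3.5.** *The following operators on Euclidean spaces are flat-solvable:*

*(a) strictly pseudocontractive operators that have a fixed point and are piecewise affine, meaning that the graph is a finite union of polyhedra;*

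*(b) projections onto nonempty sets $\{y:p_j(y)\le0,\ 1\le j\le l\}$, where the $p_j$ are convex polynomials;*

*(c) strictly pseudocontractive operators whose fixed point set is round, for example nonempty and bounded.*

*Moreover, $P_Q$ is flat-solvable if and only if, for every linear map $\pi$, each bounded subset of $\pi(Q)$ lies in the image of a bounded subset of $Q$.*

*Proof.* By the proof of Theorem 3.4(i) and by part (ii), all members of a hereditary class are flat-solvable. We check that each of the three classes is hereditary. Let $Fz=0$ and let $u$ be a recession vector. Lemma 2.4(ii) shows that $u$ is a recession direction of the zero set of $F$.

(a) Comparing $y+tu$ in (2) first with $z+tu$ and then with $z$ gives
$$0\ge\langle F(y+tu),u\rangle\ge-\frac{\|y-z\|^2}{\beta t}.$$
The middle term is piecewise affine in $t$, so it vanishes for large $t$. Hence
$$\{(y,t):t\ge0,\ \langle F(y+tu),u\rangle=0\}$$
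is a finite union of polyhedra that projects onto the whole space. On each polyhedron, the least $t$ over a given $y$ is a maximum of finitely many affine functions of $y$. Thus $F$ settles along $u$. The graph of $F^u$ is a linear image of a finite union of polyhedra, and $F^uz=0$.

(b) We use the elimination familiar from Frank–Wolfe theorems for convex polynomials [5]. Each polynomial $t\mapsto p_j(y+tu)$ is convex and nonincreasing, hence affine. Its slope $s_j\le0$ is independent of $y$ [19, Section 8]. Let $Q'\supset Q$ be defined by the inequalities with $s_j=0$. For bounded $y$ and large $t$, the point $P_{Q'}(y+tu)=P_{Q'}y+tu$ lies in $Q$. So $F$ settles along $u$, and $F^u=I-P_{Q'}$.

(c) If $\pm u$ are recession directions, then (2) gives $Fy\perp u$ for all $y$, so $F^u=F$. If $u$ is absorbing, enclose a given ball in a simplex and translate all its vertices into the fixed point set. Then $F$ settles, and $F^u=0$.

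For the last assertion it suffices to take $\pi=P_{V^\perp}$ and $w\in V^\perp$. The solutions of (3) are the minimizers of $d(\cdot,Q)$ on $w+V$. If $w\in\pi(Q)$, they are the preimages of $w$ in $Q$, which proves necessity. Conversely, the lifting property makes $\pi(Q)$ closed. Lift $p=P_{\pi(Q)}w$ to a point $z\in Q$ that is bounded for bounded $w$. Then $z+w-p$ solves (3). □

In particular, products of relaxed projections onto finitely many sets of type (b) have bounded orbits, in any order and with any relaxation parameters in $[0,2\theta]$. Degree one gives the polyhedral boundedness theorem of [4, 15].

**Corollary 3.6.** *Let all spaces be Euclidean and all the operators $U$, $T$, $T_i$ be flat-solvable.*

*(i) Under (8), Algorithm 1.1 converges to a fixed point of $U-\tau(A^*(I-T)A+B^*(I-T)B)$, whether or not $\Omega$ is empty.*

*(ii) If Algorithm 3.1 has zero errors and weights of period $p$, then $\{x_{np+j}\}_n$ converges for each $j$. In particular, cyclic projections onto sets of type (b) converge to a cycle.*

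*Proof.* In (i), Theorems 3.4 and 3.3(iii) provide a fixed point, and the Krasnosel'skii–Mann theorem [3, Chapter 5] applies. In (ii), the product of the steps over one period is averaged and has a bounded orbit, so its iterates converge. □

We finally turn to general demicontractive operators. The proof of sufficiency uses a separation of scales, an idea already present in the linear arguments of [6, 15].

**Theorem 3.7.** *(i) Let each $T_i$ be $k_i$-demicontractive on $E_i$, with coercive residual and round fixed point set. Then, for every $\eta$, there is $C$ such that every run of Algorithm 3.1 with errors of norm at most $\eta$ satisfies $\|x_n\|^2\le\|x_0\|^2+C$.*

*(ii) Let $Q$ be a nonempty closed convex subset of a Euclidean space that is not round. Then there are a Lipschitz $0$-demicontractive operator $U$ with coercive residual and $Fix(U)=Q$, a linear functional $A=B$, and a constant operator $T$ on $\mathbb R$, such that every sequence generated by Algorithm 1.1 is unbounded.*

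*Proof.* (i) Fix $i$ and omit it from the notation. Let $Q=Fix(T)$, and let $L$ be the largest subspace with $Q+L=Q$. By (2), $Fy\perp L$ and $\|Fy\|\le d(y,Q)/\beta$. Fix $\theta'\in(\theta,1)$. We claim that, for every $R>0$,
$$\langle Fy,y\rangle\ge\theta'\beta\|Fy\|^2+R\|Fy\|\qquad\text{if }d(y,L)\text{ is large enough}.\tag{13}$$

Suppose this fails at points $y_j$ with $d(y_j,L)\to\infty$. Put $g_j=Fy_j/\|Fy_j\|$. For all $z\in Q$,
$$\beta\|Fy_j\|+\langle g_j,z\rangle\le\langle g_j,y_j\rangle<\theta'\beta\|Fy_j\|+R.$$
Thus $\|Fy_j\|$ and $\langle g_j,y_j\rangle$ are bounded. By coercivity, so is $d(y_j,Q)$. Along a subsequence, $g_j\to g$ and $P_{L^\perp}y_j/d(y_j,L)\to u$. The unit vector $u\perp L$ is a recession direction of $Q$, so it is absorbing. But $\langle g,u\rangle=0$ and $\langle g,\cdot\rangle\le R$ on $Q$. The half-line $(R+1)g+\mathbb R_+u$ therefore misses $Q$. This contradiction proves (13).

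Work in $E$ and put $N_i=A_i^{-1}(L_i)$. Let $x'=S_{i,e}x$, where $\gamma_i=2\theta\beta_i/\|A_i\|^2$ and $\|e\|\le\eta$. Then
$$x'-x\perp N_i,\qquad\|x'-x\|\le C_1(1+d(x,N_i)).$$
If $d(x',N_i)$ is large, then so are $d(x,N_i)$ and $d(A_ix+e,L_i)$. Put $\varepsilon=\theta'/\theta-1$. Expanding the square and using (13), we obtain for every $R$
$$\|x'-p\|^2\le\|x-p\|^2-\varepsilon\|x'-x\|^2\qquad(\|p\|\le R),\tag{14}$$
provided that $d(x',N_i)$ is large enough in terms of $R$.

Let $\mathcal L$ consist of $E$ and all intersections of the $N_i$. For numbers $0=c_0<c_1<\dots<c_{\dim E}$ to be chosen, define the convex function
$$\Phi(x)=\max_{M\in\mathcal L}\big(\|P_Mx\|^2+c_{\operatorname{codim}M}\big).$$
We show that $\Phi(x')\le\Phi(x)$. Let the maximum at $x'$ be attained by $M$, of codimension $j$. If $M\subset N_i$, then $P_Mx'=P_Mx$ and we are done. Otherwise, comparison with $E$ and with $M\cap N_i$ gives
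$$d(x',M)^2\le c_j,\qquad d(x',M\cap N_i)^2\ge c_{j+1}-c_j.$$
In finite dimensions, $d(\cdot,M\cap N_i)\le C_2(d(\cdot,M)+d(\cdot,N_i))$. We can therefore choose $c_{j+1}$, in terms of $c_j$, so large that (14) applies with $R=\sqrt{c_j}+\sqrt{c_j/\varepsilon}$.

If $\varepsilon\|x'-x\|^2\ge c_j$, take $p=0$ to obtain
$$\Phi(x')\le\|x'\|^2+c_j\le\|x\|^2\le\Phi(x).$$
If not, then $p=x-P_Mx$ has norm at most $R$, and
$$\|P_Mx'\|\le\|x'-p\|\le\|x-p\|=\|P_Mx\|.$$
Again $\Phi(x')\le\Phi(x)$. By convexity, $\Phi(x_n)$ is nonincreasing. This proves (i) with $C=c_{\dim E}$.

(ii) Take a recession direction $u$ that is not absorbing and such that $-u$ is not a recession direction. Write $\sigma(g)=\sup_{z\in Q}\langle g,z\rangle$. The convex set $Q+\mathbb Ru$ is not the whole space, so there is a unit vector $g\perp u$ with $\sigma(g)<\infty$. Some point $z-tu$, with $z\in Q$ and $t>0$, lies outside $Q$. Separating it from $Q$ gives a unit vector $h$ with $\sigma(h)<\infty$ and $\langle h,u\rangle<0$.

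With $d(y)=d(y,Q)$, define
$$\omega(y)=\frac{d(y)^2}{32\,(1+|\sigma(h)|+\|y\|+d(y))},\qquad Fy=\tfrac12(y-P_Qy)+\omega(y)h,$$
and put $U=I-F$. This operator is Lipschitz. For $z\in Q$,
$$\tfrac{15}{32}d(y)\le\|Fy\|\le\tfrac{17}{32}d(y),\qquad\langle Fy,y-z\rangle\ge\tfrac{15}{32}d(y)^2\ge\|Fy\|^2.$$
So $U$ has the stated properties.

Let $A=B=\langle g,\cdot\rangle$ and $T\equiv s$, where $s>\sigma(g)$. Algorithm 1.1 becomes
$$x_{n+1}=x_n-\alpha_n\big[Fx_n+2\tau(\langle g,x_n\rangle-s)g\big].$$
Since $\langle y-P_Qy,u\rangle\le0$ for all $y$,
$$\langle x_{n+1}-x_n,u\rangle\ge a\,|\langle h,u\rangle|\,\omega(x_n).$$
If $\{x_n\}$ were bounded, then $\omega(x_n)\to0$, and hence $d(x_n)\to0$ and $Fx_n\to0$. It would follow that
$$\liminf_n\langle g,x_{n+1}-x_n\rangle\ge2a\tau(s-\sigma(g))>0,$$
which contradicts boundedness. □

## 4. Examples

**Example 4.1 (solvability for each fixed error is not enough).** Let $m=1$, $A_1=I$ and $T_1=P_Q$, where
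$$Q=\{(s,t):|s|<1,\ t(1-s^2)\ge1\}.$$
For each fixed error the problem is consistent. However, the points $x\pm(2,0)$ cannot both lie in $Q$, and $y-P_Qy$ has negative second coordinate for every $y\notin Q$. So (9) has no solution for $\mu_1=\delta_{(2,0)}+\delta_{(-2,0)}$, and some run with bounded errors is unbounded.

**Example 4.2 (closed linear images are not enough).** Let
$$Q=\{(r,s,t):s^4\le r\le1,\ t\ge0,\ s^2\le rt\}.$$
Its recession cone is the nonnegative $t$-axis, and its projection along that axis is compact. Hence all its linear images are closed [19, Theorem 9.1]. But for $0<s\le1$, every point of $Q$ above $(s^4,s)$ has $t\ge s^{-2}$. By Corollary 3.5, $P_Q$ is not flat-solvable. The bound $r$ in Definition 2.2 therefore cannot be omitted.

**Example 4.3 (cones).** A closed convex cone whose linear images are all closed is polyhedral [16]. So the projection onto a cone is flat-solvable exactly when the cone is polyhedral. On the other hand, let $m=1$ and $A_1=I$, and let $T_1$ project onto any closed convex cone with nonempty interior. A point deep inside the cone solves (9). Thus Theorem 3.3 covers problems that Theorem 3.4(i) does not.

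**Example 4.4 (the operator matters).** Let $Q=\mathbb R_+^2$. The projection $P_Q$ is flat-solvable, but $Q$ is not round. Theorem 3.7(ii) gives a Lipschitz demicontractive operator with the same fixed points for which Algorithm 1.1 is unbounded from every starting point. The inconsistency $s-\sigma(g)$ can be arbitrarily small.

## 5. Conclusion

For strictly pseudocontractive operators on finite-dimensional spaces, the modified Mann iteration is bounded under all admissible weights and bounded errors exactly when its averaged equations are solvable. Distance to a compact set then takes the place of Fejér monotonicity. Flat-solvability is the corresponding exact condition on individual operators. Roundness is the exact condition on fixed point sets of demicontractive operators with coercive residual.

The proofs use finite dimension through compactness and give no explicit size for the invariant set. Theorem 3.3 concerns all error levels together, so it does not characterize boundedness for a single problem with zero errors.
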